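# Cross-Validation without Smoothness in Regression Discontinuity: A Sharp 4/3 Bound for the Partially Linear Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimators of Porter (2003) and Yu (2016) treat the cutoff of a regression discontinuity design as an interior point, so their bandwidth can be chosen by ordinary cross-validation. We determine how far smoothness can be dropped at that bandwidth. We assume a common treatment effect, apply the kernel of the partially linear estimator to ranks, and average over the position of the cutoff.

With the Laplace kernel and arbitrary nonconstant untreated outcomes, the $t$-statistics have mean square below $4/3$ at every local minimum of the criterion evaluated at the true effect. No regular log-concave kernel has a smaller worst case, and that of the Epanechnikov kernel is at least $5/3$.

For the Laplace kernel and i.i.d. normal errors, we then let cross-validation choose the effect and the bandwidth jointly. Over nonconstant square-integrable regression functions, the limit laws of the absolute $t$-statistic are exactly those of $|Z+B|$, with $Z$ standard normal, $B$ independent of $Z$ and $EB^2\le 1/3$. Under a uniform design, two continuous derivatives force $B=0$, while one function that is Hölder of every order below two produces all these laws along subsequences. The worst asymptotic average coverage of the nominal 95% interval is 90.95%.

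## 1 Introduction

Following Hahn et al. (2001), the regression discontinuity (RD) effect is usually estimated by two fits at a boundary. Porter (2003) instead adapts the partially linear estimator (PLE) of Robinson (1988), which subtracts a jump and smooths across the cutoff. Yu (2016) extends it to the partially polynomial estimator (PPE), which also subtracts jumps in derivatives. Both derive normal limits for a smooth regression function and a nonrandom bandwidth.

The working paper version of Yu (2016), whose section numbers we use, points out that ordinary cross-validation (CV) applies to these estimators. Its Section 3.1.1 proposes a profiled CV criterion and leaves open the distribution of the resulting estimator. Its Section 3.1.2 recommends the Epanechnikov kernel. How much smoothness does the cross-validated estimator need, and what is lost without it? We answer both questions for the PLE with a common effect and a Laplace kernel in ranks, on average over cutoffs. No smoothness is needed to keep the bias of the same order as the standard error, and the worst-case loss can be computed exactly.

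Average coverage goes back to Wahba (1983) and Nychka (1988), who compare average squared bias with variance for splines fitted to smooth functions. Hall and Horowitz (2013) and Cai et al. (2014) construct bands that cover at most points under smoothness conditions. Armstrong et al. (2022) turn a second-moment bound on the bias into a critical value, and we use their calculation. What is new here is that CV itself enforces such a bound, with a sharp universal constant.

In the RD literature, Calonico et al. (2014) and Armstrong and Kolesár (2020) obtain validity at a fixed cutoff from smoothness. Swartzentruber and Kaizar (2025) give a plug-in bandwidth for the PLE under three derivatives. Ganong and Jäger (2018) treat the cutoff as random, as we do, and replace the conventional interval by a permutation test. Our subject is the conventional interval itself. We know of no earlier description of its limit laws at a CV bandwidth without smoothness.

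The design is as follows. Sort the sample so that $x_1<\dots<x_n$, and suppose the cutoff lies between $x_j$ and $x_{j+1}$. With a common effect $\alpha$, the outcome vector is
$$y=u+\alpha d_j,\qquad d_j=(1(i>j))_{i\le n},\qquad u_i=m(x_i)+\varepsilon_i. \tag{1}$$
Here $u$ contains the untreated outcomes. This is the leading case of Yu's Assumption M(b), with its differentiability requirement removed.

Section 2 gives the results, Section 3 discusses their use and limits, and Section 4 concludes. Proofs and lemmas are in Appendices A and B.

A word on notation: the bandwidth $b$ is measured in observations, and $N=n/b$. Put $\omega_r=\pi r/n$, $\ell(\omega)=4\sin^2(\omega/2)$ and
$$\varphi_r(i)=\sqrt{2/n}\,\cos\{\omega_r(i-\tfrac12)\},\qquad 1\le r<n.$$
Write $\tilde z_r=\varphi_r'z$. The symmetric matrix $L$ defined by $z'Lz=\sum_i(z_{i+1}-z_i)^2$ satisfies $L\varphi_r=\ell(\omega_r)\varphi_r$. The Fourier transform of $k$ is $\hat k$. Positive constants $c,C$ may change from line to line.

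## 2 Cross-Validated Partially Linear Estimation

We define the estimator, give a bound that holds for arbitrary outcomes, and then find the limit laws.

### 2.1 Construction of the Estimator

**Assumption K:** $k$ is a symmetric Lipschitz probability density with a finite second moment. It is nonincreasing on $[0,\infty)$, and $k'$ has bounded variation.

Let $k_b(l)$, $l\in\mathbb Z$, be proportional to $k(l/b)$ and sum to one, and put $\kappa=\kappa_b=k_b(0)$. Extend a vector $z$ by reflection, so that $z_{1-i}=z_i=z_{i+2n}$. Define
$$(S_bz)_i=\sum_l k_b(l)z_{i+l},\qquad G_b=I-S_b.$$
Away from the ends, $S_b$ is both the local constant and the local linear smoother in ranks. The matrices $S_b$ and $G_b$ have eigenvectors $\varphi_r$, with eigenvalues $s_b(\omega_r)=\sum_lk_b(l)\cos(l\omega_r)$ and $g_b(\omega_r)=1-s_b(\omega_r)$. Also, $G_b$ annihilates constants. We often omit $b$ and $\omega$.

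For the Laplace kernel $e^{-|x|}/2$ it is convenient to take $k_b(l)\propto\rho^{|l|}$, where $\rho/(1-\rho)^2=b^2$. This relabels the bandwidth by $O(1/b)$ and gives
$$S_b=(I+b^2L)^{-1},\qquad \kappa_b=(1+4b^2)^{-1/2}. \tag{2}$$

Deleting the central weight and renormalizing divides each residual by $1-\kappa$. Yu's CV criterion, with no derivative jumps and with the whole sample as its window, becomes
$$CV_j(b,a)=\frac{\|G_b(y-ad_j)\|^2}{n(1-\kappa_b)^2}. \tag{3}$$
Its minimizer in $a$ is the PLE. The estimator and its conventional standard error are
$$\hat\alpha(b)=\frac{d_j'G^2y}{\|Gd_j\|^2},\qquad 
\mathrm{se}(b)=\frac{\hat\sigma\sqrt{v_b}}{\|Gd_j\|^2},\qquad 
v_b=\frac1\pi\int_0^\pi\frac{g_b^4}{\ell}\,d\omega. \tag{4}$$
Here $\hat\sigma^2$ is the value of the CV criterion, and $v_b$ is the limit of $\|G^2d_j\|^2$ as $j,n-j\to\infty$.

### 2.2 Connection with Placebo Estimates

At the true effect, $nCV_j(b,\alpha)$ equals
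$$A(b)=\|G_bu\|^2/(1-\kappa_b)^2,$$
which does not depend on $j$. With $\hat\sigma^2=A(b)/n$, the ratio $(\hat\alpha(b)-\alpha)/\mathrm{se}(b)$ is
$$t_j(b)=\frac{d_j'G^2u}{\sqrt{v_bA(b)/n}}.$$
It is also the placebo statistic at position $j$ in untreated data. Put
$$\bar t^2(b)=\frac1n\sum_{j=1}^{n-1}t_j(b)^2,\qquad 
\Lambda(k)=\frac{2k(0)}{2k(0)-\int k^2}.$$
The following result involves no probability model.

**Theorem 1** *Let $u\in\mathbb R^n$ be nonconstant. In (b) and (c), suppose Assumption K holds, and let $b_0$ be a sufficiently large constant depending only on $k$.*

*(a) For the Laplace kernel, every local minimizer $b\in(0,\infty)$ of $A$ satisfies*
$$\bar t^2(b)\le\frac43\cdot\frac{1+4\kappa_b/5}{(1+\kappa_b)^2}<\frac43 .$$

*(b) Every minimizer of $A$ over $[b_0,n]$ satisfies $\bar t^2(b)\le C$, where $C$ does not depend on $n$ or $u$.*

*(c) For every $\eta>0$ and all large $n$, there is a $u$ for which every minimizer of $A$ over $[b_0,n]$ is interior and has $\bar t^2(b)\ge\Lambda(k)-\eta$. If $k$ is log-concave, then $\Lambda(k)\ge4/3$.*

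Thus $4/3$ is sharp for the Laplace kernel, and no log-concave kernel satisfying Assumption K improves on it. The denominator of $\Lambda(k)$ is the quantity that Stone (1984) requires to be positive for CV in density estimation.

| Kernel | Laplace | Triangular | Gaussian | Biweight | Epanechnikov |
|---|---|---|---|---|---|
| $\Lambda(k)$ | 4/3 | 3/2 | 1.547 | 21/13 | 5/3 |

Table 1: Lower bounds on the worst-case mean square

The reason for the bound is that the jump estimator responds mainly to frequencies of order $1/b$. If $u$ had much energy there, a smaller bandwidth would have lowered the criterion.

### 2.3 Asymptotic Theory of $\hat\alpha$

We now use the Laplace kernel and the feasible, profiled procedure.

**Assumption F:** Before sorting, the $x_i$ are i.i.d. with a continuous distribution function.

**Assumption M:** $0<\mathrm{Var}\,m(x)<\infty$.

**Assumption E:** The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the design.

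**Assumption C:** The position $J$ of the cutoff is uniform on $\{1,\dots,n-1\}$ and independent of the design and the errors.

Assumption C simply means that probabilities are averaged over cutoffs. Let $(\hat b,\hat\alpha)$ minimize $CV_J$ over $[1,n]\times\mathbb R$. Let $\hat\sigma^2$ be the minimum, and put $T_n=(\hat\alpha-\alpha)/\mathrm{se}(\hat b)$. Below, $Z$ is standard normal and independent of $B$.

**Theorem 2** *Use the Laplace kernel in model (1), and suppose Assumptions F, M, E and C hold.*

*(a) The sequence $T_n$ is tight. Each of its subsequential limits has the law of $Z+B$ for some $B$ with $EB^2\le1/3$.*

*(b) If $x$ is uniform on $[0,1]$ and $m\in C^2[0,1]$, then $T_n\to_d Z$.*

*(c) Let $x$ be uniform on $[0,1]$, and fix $\sigma$. There is one nonconstant $m$, lying in the Hölder class $C^s[0,1]$ for every $s<2$, with the following property. For every $B$ with $EB^2\le1/3$, $|T_n|\to_d|Z+B|$ along some subsequence.*

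Two features stand out. First, the threshold at two derivatives is abrupt. With two continuous derivatives the conventional interval is asymptotically exact, while just below that level every possible distortion already occurs. Second, the distortion grows no further, even for nowhere continuous $m$.

Parts (a) and (c) give the exact worst case. For each critical value $\chi>0$,
$$\max_m\ \limsup_n P(|T_n|>\chi)=\max_{EB^2\le1/3}P(|Z+B|>\chi). \tag{5}$$
The right side is the least concave majorant of $w\mapsto P(|Z+\sqrt w|>\chi)$ at $w=1/3$; see Armstrong et al. (2022). Table 2 evaluates it numerically.

| Nominal level (%) | 90 | 95 | 98 | 99 |
|---|---|---|---|---|
| Worst-case coverage (%) | 84.40 | 90.95 | 95.04 | 96.53 |

Table 2: Asymptotic coverage, averaged over cutoffs

## 3 Discussions

### 3.1 Practical Issues

Under the assumptions of Theorem 2, the interval $\hat\alpha\pm2.33\,\mathrm{se}$ has asymptotic average coverage of at least 95%. By (5), no constant below 2.32 has this property. For comparison, Armstrong and Kolesár (2020) obtain 2.18 at a fixed cutoff, using a known bound on the second derivative.

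The averaging cannot be removed, since under Assumption M the function $m$ may itself jump at any one point. The results are relevant when the cutoff was set without regard to the local shape of $m$.

The Epanechnikov recommendation rests on mean squared error for smooth functions. Theorem 1 shows that the worst-case calibration of the $t$-statistic favors the Laplace kernel instead.

### 3.2 Extensions

We do not treat effects that vary with $x$, the profiled PPE with derivative jumps, or kernels applied to an unequally spaced $x$ itself. Normality and constant variance are used in Theorem 2 but not in Theorem 1. For kernels other than the Laplace, we have shown that the worst-case constant is finite and at least $\Lambda(k)$, but we have not found its value.

## 4 Conclusion

With a common effect, and on average over cutoffs, CV limits the bias of the rank-based PLE without any smoothness condition. For the Laplace kernel and normal errors, the squared bias can asymptotically reach one third of the variance and no more. Every limit law of the absolute $t$-statistic compatible with this bound occurs.

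## Appendix A: Proofs of the Theorems

Summing cosines gives
$$d_j'\varphi_r=-\sqrt{2/n}\,\sin(j\omega_r)/\sqrt{\ell(\omega_r)}. \tag{6}$$
By orthogonality of the sines,
$$\bar t^2(b)=\frac1{v_bA(b)}\sum_r\tilde u_r^2\,\frac{g_b(\omega_r)^4}{\ell(\omega_r)}. \tag{7}$$
For the Laplace kernel $g/\ell=b^2s$, so for every vector $z$,
$$\sum_j(d_j'Gz)^2=b^2z'GSz. \tag{8}$$
Write $R(b)=\|G_bu\|^2$ and $D=\partial/\partial\log b^2$.

### Proof of Theorem 1

**(a)** From (2), $Dg=gs$ and $D\kappa=-\kappa(1-\kappa^2)/2$. Therefore
$$D(g^2)=2g^2s,\qquad (2D-D^2)g^2=6g^3s. \tag{9}$$
Put $p=2D\log(1-\kappa)=\kappa(1+\kappa)$. Then $Dp=-p(1+2\kappa)(1-\kappa)/2$. At a local minimum of $\log A$,
$$DR=pR,\qquad D^2R\ge(p^2+Dp)R. \tag{10}$$
Combining (9) and (10),
$$6u'G^3Su\le(2p-p^2-Dp)R=\tfrac12\kappa(1-\kappa^2)(5+4\kappa)R.$$

Next, $\pi^{-1}\int_0^\pi g=1-\kappa$. Since $g^2=g-Dg$, we get $\pi^{-1}\int_0^\pi g^2=1-\frac32\kappa+\frac12\kappa^3$. Applying (9) to this integral yields
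$$v_b=\frac{b^2}{\pi}\int_0^\pi g^3s=\frac5{16}b^2\kappa(1-\kappa^2)^3.$$
Substitute these into $\bar t^2=b^2(1-\kappa)^2u'G^3Su/(v_bR)$.

**(b)** We compare $b$ with a random smaller bandwidth. Put $\phi=(1-\hat k)^2$ and $c_1=\inf_{\xi\ge1}\phi(\xi)>0$. Choose $z_0>0$ with $\phi\le c_1/2$ on $[0,z_0]$. For $0\le\nu<1$, let
$$I_\nu(z)=\int_0^z\{1-\phi(w)\}\,w^\nu(1-w/z)^2\,dw.$$
The even function
$$\zeta(x)=\int_0^1(1-t)^2\cos(tx)\,dt=2(x-\sin x)/x^3$$
is positive. It decreases for $x>0$ because $3\sin x<x(2+\cos x)$. Now $1-\phi$ is the Fourier transform of $2k-k*k$. The integral of a product of two symmetric decreasing functions cannot increase when one of them is shifted. Hence, for $z\ge z_0$,
$$I_0(z)=z\int(2k-k*k)(x)\zeta(zx)\,dx\ge z\int k(x)\zeta(zx)\,dx\ge\int k(x/z_0)\zeta(x)\,dx>0.$$

Since $1-\phi(w)=O(w^{-2})$, $I_\nu\to I_0$ uniformly as $\nu\to0$. Fix $\nu\in(0,1)$ with $\inf_{z\ge z_0}I_\nu(z)>0$. Let $\theta$ have density proportional to $t^\nu(1-t)^2$ on $(0,1)$. Then $E\theta^{-1}<\infty$, and $E\phi(\theta z)\le1-cz^{-1-\nu}$ for $z\ge z_0$. For a small fixed $\delta\in(0,1)$ it follows that
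$$\phi(\xi)-E\phi(\delta\theta\xi)\ge c\xi^{-2}\qquad(\xi\ge1). \tag{11}$$
Indeed, the left side is at least $c_1/2$ if $\delta\xi\le z_0$, and at least $c(\delta\xi)^{-1-\nu}-C\xi^{-2}$ otherwise.

Let $b$ minimize $A$. Redefine $g_{b'}=0$ for $b'<b_0$. By Lemma 1 and minimality, for all $0<b'\le b$,
$$|g_{b'}^2-\phi(b'\omega)|\le C/b',\qquad g_{b'}\le C(b'\omega)^2,\qquad \sum_r\tilde u_r^2g_{b'}^2\ge(1-C/b')A(b).$$
Put $\xi=b\omega$. If $\delta$ is small enough, then
$$c\,g_b^2\min(1,\xi^{-2})\le(1+C/b)g_b^2-Eg_{\delta\theta b}^2.$$
For $\xi\ge1$ this follows from (11), the first bound and $g_b\asymp1$. For $\xi\le1$ it follows from the second bound and $g_b\asymp\xi^2$.

Multiply by $\tilde u_r^2$ and sum. By the third bound,
$$\sum_r\tilde u_r^2g_b^2\min(1,\xi^{-2})\le CA(b)/b.$$
Lemma 1 also gives $g_b^4/\ell\le Cb^2g_b^2\min(1,\xi^{-2})$ and $v_b\asymp b$. Now apply (7).

**(c)** Take $\tilde u_r^2=(1-\nu)(r/n)^{-\nu}$ with $0<\nu<1/2$. As $n\to\infty$, locally uniformly in $b$,
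$$\frac{A(b)}n\to A_\nu(b)=\frac{1-\nu}{(1-\kappa_b)^2}\int_0^1g_b(\pi t)^2t^{-\nu}dt,$$
$$\bar t^2(b)\to M_\nu(b)=\frac{1-\nu}{v_bA_\nu(b)}\int_0^1\frac{g_b^4}{\ell}(\pi t)\,t^{-\nu}dt.$$
By Lemma 1, $A(b)/n$ and $A_\nu(b)$ are within $Cb^{\nu-1}+o(1)$ of one, uniformly in $b$. So the first convergence is uniform on $[b_0,\infty)$.

As $\nu\to0$, $A_\nu\to A_0$ locally uniformly. Moreover $A_0>1$ by Jensen's inequality, since $g_b$ is nonconstant with mean $1-\kappa_b$.

As $\nu\to0$ and $b\to\infty$ jointly, substitute $\xi=\pi bt$ and use dominated convergence. Since $\pi^{-1}\int_0^\infty(1-\phi)=2k(0)-\int k^2$, we obtain
$$b(1-\kappa_b)^2\{A_\nu(b)-1\}=2k(0)+o(1)-b^\nu\Big\{2k(0)-\int k^2+o(1)\Big\},$$
$$A_\nu(b)M_\nu(b)=b^\nu\{1+o(1)\}.$$
Thus $\inf_bA_\nu(b)<1$ for small $\nu$. As $\nu\to0$, the points with $A_\nu(b)<1$ tend uniformly to infinity. They satisfy $b^\nu\ge\Lambda(k)-o(1)$, and therefore $M_\nu(b)\ge\Lambda(k)-o(1)$.

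Fix a small $\nu$. For large $n$, all minimizers of $A$ lie in a fixed compact subset of $\{A_\nu<1\}$, which proves the first claim.

If $k$ is log-concave, then $k(x/2)^2\ge k(0)k(x)$. Integration gives $2\int k^2\ge k(0)$, that is, $\Lambda(k)\ge4/3$. ∎

### Proof of Theorem 2(a)

Rescale so that $\sigma=1$, and put $\mu=(m(x_i))_{i\le n}$. About $\mu$ we use only
$$\|\mu\|^2=O_p(n),\qquad \mu'L\mu=o_p(n),\qquad P\{n^{-1}\textstyle\sum_i(\mu_i-\bar\mu)^2>c\}\to1. \tag{12}$$
The argument therefore allows $m$ to depend on $n$. For fixed $m$, the first and third properties follow from the law of large numbers. For the second, approximate $m$ in mean square by a function of bounded variation. For that function $\mu'L\mu$ is bounded, and $\|L\|\le4$ controls the remainder.

Define
$$Q(b)=u'G^2Su,\qquad W_j(b)=(\gamma_3b)^{-1/2}d_j'G^2u,$$
with $\gamma_3$ as in Lemma 2. Let $A_j(b)=n\min_aCV_j(b,a)$ and $R_j=(1-\kappa)^2A_j$. Then
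$$R-R_j=\gamma_3bW_j^2/\|Gd_j\|^2. \tag{13}$$
Let $b_*$ be the smallest minimizer of $A$ on $[1,n]$. It does not depend on $J$. Put $N_*=n/b_*$ and $\hat N=n/\hat b$.

**Step 1: the minimizers are interior.** We show that $b_*,\hat b,N_*,\hat N\to_p\infty$, and that $A(b_*)/n$ and $\hat\sigma^2$ tend to one in probability.

Fix $b$. We have $\|G\mu\|^2\le b^2\mu'L\mu=o_p(n)$, and (13) is $O_p(1)$ at $j=J$ by Lemmas 2 and 3. Hence $R(b)/n$ and $R_J(b)/n$ converge to $\pi^{-1}\int_0^\pi g_b^2$. Both are nondecreasing in $b$, so the convergence is locally uniform.

It follows that $A/n$ and $A_J/n$ converge locally uniformly to $A_0(b)$, which exceeds one and tends to one as $b\to\infty$. Thus $b_*,\hat b\to_p\infty$, and both normalized minima are at most $1+o_p(1)$. For each fixed $b_1$, both are eventually at least $R_J(b_1)/n\ge(1-\kappa_{b_1})^2-o_p(1)$. So they tend to one.

Now fix $N_0$. For $b\ge b_2=n/N_0$,
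$$A(b)\ge A_J(b)\ge R_J(b_2)\ge n+g_{b_2}(\omega_1)^2V_J+o_p(n),$$
where $V_j$ is the squared distance from $\mu$ to the span of the constants and $d_j$. The last inequality follows by expanding the square: the noise contributes $n+o_p(n)$ and the cross term is $O_p(\sqrt n)$. Also $g_{b_2}(\omega_1)\ge4/(4+N_0^2)$.

It remains to bound $V_J/n$ below. Suppose $V_j,V_{j'}\le\eta' n$, with $j\ge\eta n$ and $j'-j\ge\eta n$. Compare the two fitted step vectors on $\{i\le j\}$ and on $\{j<i\le j'\}$. This shows that the first has a step of height at most $4\sqrt{\eta'/\eta}$. For small $\eta'$, that contradicts the last part of (12). Hence $P(V_J\le\eta' n)\le2\eta+o(1)$, and $N_*,\hat N\to_p\infty$.

In particular, (10) and Theorem 1(a) apply at $b_*$. Since $DR=2Q$ and $v_b/b\to\gamma_3$,
$$Q(b_*)/N_*\to_p\tfrac14,\qquad E[W_J(b_*)^2\mid u]\le\tfrac43+o_p(1). \tag{14}$$

**Step 2: $\hat b$ nearly minimizes $A$.** Put $\Delta(b)=A(b)-A(b_*)$. For $2\le b\le n$, Lemma 3(i) and $DR=2Q$ give
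$$cQ(b)\le R(b)-R(b/2)\le A(b)-(1-2/b)A(b_*)=\Delta(b)+2A(b_*)/b.$$
Since $A_J(\hat b)\le A_J(b_*)\le A(b_*)$, equation (13) and Lemmas 2 and 3(iii) give
$$\Delta(\hat b)\le A(\hat b)-A_J(\hat b)=O_p(1)W_J(\hat b)^2=O_p(\hat N^{-3/4})\{\Delta(\hat b)+\hat N\}.$$
Therefore $\Delta(\hat b)=O_p(\hat N^{1/4})$.

**Step 3: distant bandwidths do not nearly tie.** Fix $\delta\in(0,1/2)$ and $K>0$, and take $b_1$ and $N_0$ large. For $t\in[b_1,n/N_0]$, put $N_t=n/t$ and
$$\Gamma_t=\min_{[te^\delta,n]}A-\min_{[b_1,t]}A.$$
On the block $N_t\le r\le2N_t$ we have $4\le t^2\ell(\omega_r)\le4\pi^2$. Hence $g_{te^\delta}^2-g_t^2\ge2c\delta$ there. Choose $b_1$ so that $(1-\kappa_{b_1})^{-2}\le1+c\delta$. For $r$ in the block, the coefficient of $\tilde u_r^2$ in $A(b)$ is then larger by at least $c\delta$ for every $b\ge te^\delta$ than for every $b\in[b_1,t]$.

Condition on the design, on the coordinates outside the block, and on the direction of the block vector. Then $\Gamma_t$ increases with the squared length of that vector at rate at least $c\delta$. Lemma 4 gives
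$$P(|\Gamma_t|\le2KN_t^{1/4})\le C_{\delta,K}N_t^{-1/4}.$$
The sum of these bounds over $t\in e^{\delta\mathbb Z}\cap[b_1,n/N_0]$ is at most $C_{\delta,K}N_0^{-1/4}$.

Suppose that $\hat b,b_*\in[b_1,n/N_0]$, that $\Delta(\hat b)\le K\hat N^{1/4}$, and that $|\log(\hat b/b_*)|>2\delta$. Let $t$ be the first grid point at or above the smaller bandwidth. Both minima in $\Gamma_t$ are then within $2KN_t^{1/4}$ of $A(b_*)$, so $|\Gamma_t|\le2KN_t^{1/4}$. Letting $n$, $N_0$ and $K$ grow in that order proves $\hat b/b_*\to_p1$. By (14) and Lemma 3(ii),
$$T_n=W_J(b_*)+o_p(1). \tag{15}$$

**Step 4: bias and noise are asymptotically independent.** Choose a nonrandom $N_0\to\infty$ with $P(N_*\ge3N_0)\to1$, and put $\delta=N_0^{-1/4}$. Let $b^\circ$ be the point of the grid $e^{\delta\mathbb Z}\cap[1,n/N_0]$ nearest to $b_*$. By Lemma 3(ii), $T_n=W_J(b^\circ)+o_p(1)$.

Split $W_j=B_j+Z_j$ according to $u=\mu+\varepsilon$. For nonrandom $b$, the vector $(Z_j(b))_j$ is normal with a covariance matrix $\Sigma(b)$. By (8), its eigenvalues are $bg^3s/\gamma_3$. Lemma 2 gives $\sum_{j,l}\Sigma_{jl}^2\le Cb^2N$. For real $\theta_1,\theta_2$, put
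$$H(b)=\frac1{n-1}\sum_je^{i\theta_1B_j(b)}\big\{e^{i\theta_2Z_j(b)}-e^{-\theta_2^2\Sigma_{jj}(b)/2}\big\}.$$
Given the design, the terms are centered and their covariances have modulus at most $\theta_2^2|\Sigma_{jl}|$. By Cauchy–Schwarz, $E|H(b)|^2\le CN^{-1/2}$. The sum over the grid is at most $C\delta^{-1}N_0^{-1/2}\to0$. Hence $H(b^\circ)\to_p0$.

Lemma 2 gives $\Sigma_{JJ}(b^\circ)\to_p1$. As $J$ is independent of the design and errors,
$$Ee^{i\theta_1B_J(b^\circ)+i\theta_2Z_J(b^\circ)}=e^{-\theta_2^2/2}\,Ee^{i\theta_1B_J(b^\circ)}+o(1).$$
So $Z_J(b^\circ)\to_dZ$. By (14) and (15), $T_n$ is tight, and hence so is $B_J(b^\circ)$. Every joint limit has independent components. Truncating the square in (14) gives $1+EB^2=E(Z+B)^2\le4/3$. ∎

### Proof of Theorem 2(b) and (c)

We first record two consequences of the argument above.

Put $Q^\mu=\mu'G^2S\mu$ and $\bar Q=Q^\mu+\mathrm{tr}\,G^2S$. Given the design, $Q$ has mean $\bar Q$ and variance at most $4\bar Q$. On the grid of Step 4 we have $\bar Q\ge cN$, so the sum of $E(Q/\bar Q-1)^2$ over the grid tends to zero. Both $\log Q$ and $\log\bar Q$ are Lipschitz in $\log b$. Hence $Q(b_*)/\bar Q(b_*)\to_p1$. By (14) and Lemma 2,
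$$Q^\mu(b_*)/N_*\to_p\tfrac14-\tfrac3{16}=\tfrac1{16}. \tag{16}$$

Next, let $x$ be uniform and let $m$ have a bounded Lipschitz constant. Put $t_i=(i-\frac12)/n$. Since $\sum_i(x_i-t_i)^2=O_p(1)$, replacing $\mu_i$ by $m(t_i)$ changes $\mu$ by $O_p(1)$ in norm. By (8), this changes $B_J$ and $(Q^\mu/N)^{1/2}$ by $o_p(1)$ at any bandwidth that does not depend on $J$ and has $N\to_p\infty$. We make this replacement in evaluating these two quantities.

**(b)** Some fixed $r\ge1$ has $\tilde\mu_r^2\ge cn$, so $Q^\mu\ge cnN^{-4}$. By (16), $n=O_p(N_*^5)$.

Write $G^2\mu=b^2GSL\mu$ and $L\mu=n^{-2}z+z^\partial$. Here $z_i=-m''(t_i)+o(1)$ uniformly in $i$, and $z^\partial$ is supported on $\{1,n\}$ with entries $O(1/n)$.

By (8), the contribution of $z$ to $B_j$ has mean square over $j$ at most $CN^{-5}z'Gz$. Approximating $m''$ uniformly by cosine polynomials shows that $z'Gz=o(n)$ as $N\to\infty$. This contribution is therefore $o_p(1)$ at $b^\circ$.

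The operator $GS$ annihilates constants, and its convolution weights have absolute mass at most $Ce^{-cl/b}$ beyond distance $l$. For $\eta\le j/n\le1-\eta$, the contribution of $z^\partial$ is thus at most $C\sqrt n\,e^{-c\eta N}$. This also vanishes at $b^\circ$. Hence $B_J(b^\circ)\to_p0$.

**(c)** The example is designed to make the bias a square wave with slowly varying amplitude, at a bandwidth that CV selects. From here on, write $g(\xi)=\xi^2/(1+\xi^2)$ and $s=1-g$. Let $\xi_0$ and the expectations $E_0,E_1$ be those of Lemma 5, and put
$$\beta=\tfrac{\gamma_3}3(E_0-E_1)g^{-1}>0.$$

**Step 1: one block.** Fix an odd integer $K$ and two polynomials $f,a$ in the functions $\cos(\pi rx)$, $r\ge0$. Let $f$ be nonconstant and $\int_0^1a^2=1/3$. Choose $h=h_n$ so that $\xi_0/(\pi h)$ is an integer and $nh^5\int_0^1(f'')^2\to\beta$. Take $m=f+w_n$, where
$$w_n(x)=\frac{a(x)}{\sqrt{nh}}\sum_{p\le K,\ p\text{ odd}}\psi_p\cos\frac{p\xi_0x}h,\qquad 
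\psi_p=\frac{4\sqrt{\gamma_3}}{\pi p}\cdot\frac{p\xi_0}{g(p\xi_0)^2}.$$
For $0\le s<2$, the $C^s$ norm of $w_n$ is $O(h^{2-s})$. So (12) holds and the Lipschitz constants are bounded.

Set $b=\sqrt\tau\,nh$ and $z=\tau-1$. The $p$th term of $w_n$ has squared vector norm $\psi_p^2/(6h)$. Its frequencies satisfy $nh\,\omega_r\to p\xi_0$. We also have
$$(g^2s)(\sqrt\tau\,\xi)=\tau^2\frac{g^2s}{(1+zg)^3}(\xi),\qquad 
\frac{\psi_p^2}6\,(g^3s)(p\xi_0)=\frac{\gamma_3}3\cdot\frac8{\pi^2p^2}.$$
Therefore, locally uniformly in $\tau>0$, $Q^\mu/N$ converges to
$$\Theta_K(\tau)=\tau^{5/2}\Big\{\beta+\frac{\gamma_3}3E_1\Big[\frac{1(\xi\le K\xi_0)}{g(1+zg)^3}\Big]\Big\}.$$
For all $1\le b\le n$ we have $c\tau^{5/2}\le Q^\mu/N\le C(\tau^{5/2}+\tau^{1/2})$. By (16), $\tau_*=(b_*/nh)^2$ is tight in $(0,\infty)$ and approaches the roots of $\Theta_K=1/16$ in probability.

**Step 2: locating the roots.** A change of variable gives
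$$\tau^{5/2}\frac{\gamma_3}3E_0\Big[\frac1{g(1+zg)^3}\Big]=\frac{\gamma_2}3=\frac1{16}.$$
Subtract this from $\Theta_\infty$, and use $\{1-(1+w)^{-3}\}/w=\sum_{i=1}^3(1+w)^{-i}$. The result is
$$\Theta_\infty(\tau)-\frac1{16}=\frac{\gamma_3}3\,\tau^{5/2}z\,(E_0-E_1)\sum_{i=1}^3(1+zg)^{-i}.$$
For $z\ne0$ the last sum is strictly convex in $g$. By Lemma 5, the right side has the sign of $z$.

Now $\beta\tau^{5/2}\le\Theta_K\le\Theta_\infty$, and $\Theta_K\to\Theta_\infty$ locally uniformly. All roots of $\Theta_K=1/16$ therefore lie in $[1,1+\eta_K]$, where $\eta_K\to0$.

**Step 3: the limit law.** By (14), (15) and Lemma 3(ii), $T_n-W_J(nh)$ tends to zero in probability when first $n\to\infty$ and then $K\to\infty$.

At the nonrandom bandwidth $nh$, $Z_J$ is normal given $J$, with variance tending to one. By (6), uniformly in $j$,
$$B_j(nh)=-a(j/n)\sum_{p\le K,\ p\text{ odd}}\frac4{\pi p}\sin\frac{p\xi_0j}{nh}+o(1).$$
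Here the contribution of $f$ is $O(\sqrt{nh^7})=o(1)$. The variables $J/n$ and $\xi_0J/(nh)$ modulo $2\pi$ are asymptotically independent and uniform. The sum is a partial Fourier series of $\mathrm{sign}(\sin)$, and converges to it in mean square. In the iterated limit, then,
$$|T_n|\to_d|Z+a(U)|,$$
where $U$ is uniform on $[0,1]$ and independent of $Z$.

**Step 4: one function for all laws.** The laws of $a(U)$, with $a$ as above, are weakly dense among the laws with second moment at most $1/3$. To see this, take a quantile function, alter it on a small set to make its second moment $1/3$, and approximate it in $L^2$. Choose a sequence $a_i$ whose laws have every such law as a limit point.

Start from $f_1(x)=\cos\pi x$ and $n_0=1$. Given $f_i$, apply Steps 1–3 to $f_i$ and $a_i$. Choose $K$, and then $n_i>n_{i-1}$, so that the resulting block $w^{(i)}$ has three properties:

- Under $f_{i+1}=f_i+w^{(i)}$, the law of $|T_{n_i}|$ is within $1/i$ of that of $|Z+a_i(U)|$ in the Prokhorov metric.
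- The $C^{2-1/i}$ norm of $w^{(i)}$ is at most $2^{-i}$.
- $\|w^{(i)}\|_\infty\le2^{-i}/\sqrt{n_{i-1}}$, and $w^{(i)}$ has no $\cos\pi x$ term.

The limit $m=\lim f_i$ is nonconstant and lies in every $C^s$, $s<2$. Since $\|m-f_{i+1}\|_\infty\le2^{-i}/\sqrt{n_i}$, the samples of size $n_i$ under $m$ and $f_{i+1}$ are within $2^{-i}$ in total variation. This proves (c). ∎

## Appendix B: Lemmas

**Lemma 1** *Under Assumption K, for $b\ge b_0$, $0\le\omega\le\pi$ and $\xi=b\omega$,*
$$s_b(\omega)=\hat k(\xi)+O(b^{-2}),\qquad |s_b(\omega)|\le C\xi^{-2},\qquad g_b(\omega)\asymp\min(1,\xi^2).$$
*Moreover, $\kappa_b=k(0)/b+O(b^{-3})$ and $v_b\asymp b$.*

**Proof.** Since $k'$ has bounded variation, $\hat k(\xi)=O(\xi^{-2})$. Poisson summation gives
$$b^{-1}\sum_lk(l/b)e^{il\omega}=\sum_{r\in\mathbb Z}\hat k(\xi+2\pi br)=\hat k(\xi)+O(b^{-2}).$$
This proves the claims on $s_b$ and $\kappa_b$. For $\xi\ge1$, the claim on $g_b$ follows from $\sup_{\xi\ge1}\hat k(\xi)<1$. For $\xi\le1$, use $g_b=\sum_lk_b(l)(1-\cos l\omega)$ together with $\sum_ll^2k_b(l)\le Cb^2$ and $\sum_{|l|\le b}l^2k_b(l)\ge cb^2$. Integrating gives $v_b\asymp b$. For the relabeled Laplace kernel, the same bounds follow directly from (2). ∎

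**Lemma 2** *For the Laplace kernel and $p\ge1$, put $\gamma_p(b)=(b/\pi)\int_0^\pi g_b^ps_b$. This is positive and continuous in $b$, and tends to $\gamma_p=\frac12\binom{2p}p4^{-p}$ as $b\to\infty$. In particular, $\gamma_2=3/16$, $\gamma_3=5/32$ and $\gamma_4=35/256$. Uniformly in $b$, $n$ and $j$,*
$$\mathrm{tr}\,G^pS=N\gamma_p(b)+O(1),\qquad 
\frac{\|G^pd_j\|^2}b=\gamma_{2p-1}(b)+O\Big(\frac1{N\sin(\pi j/n)}\Big).$$

**Proof.** The limit is the beta integral $\pi^{-1}\int_0^\infty\xi^{2p}(1+\xi^2)^{-p-1}d\xi$. The function $g^ps$ has total variation at most two in $\omega$, which gives the trace formula. By (6),
$$\|G^pd_j\|^2=\frac bN\sum_rg^{2p-1}s\,(1-\cos2j\omega_r).$$
Partial sums of the cosines are bounded by $1/\sin(\pi j/n)$. Summation by parts finishes the proof. ∎

**Lemma 3** *For the Laplace kernel, nonconstant $u$ and $0<\delta\le1$, the following hold with an absolute constant $C$.*

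*(i) $|D\log Q|\le2$.*

*(ii) $n^{-1}\sum_jW_j(b)^2\le CQ(b)/N$, and*
$$\frac1n\sum_j\sup_{|\log(b'/b)|\le\delta}\{W_j(b')-W_j(b)\}^2\le C\delta^2Q(b)/N.$$

*(iii) $n^{-1}\sum_j\sup_{0<b\le n}\{N^{3/4}W_j(b)^2/Q(b)\}\le C$.*

**Proof.** Part (i) follows from $D(g^2s)=g^2s(2-3g)$.

For (ii), note that $DW_j=(\gamma_3b)^{-1/2}d_j'G^2(2S-\frac14I)u$. By (8), both $W_j^2$ and $(DW_j)^2$ average to at most $CQ/N$. Integrate $DW_j$ over $\log b^2$, and apply Cauchy–Schwarz and (i).

For (iii), parts (i) and (ii) bound the average supremum over $2^i\le N\le2^{i+1}$ by $C2^{-i/4}$. Sum over $i\ge0$. ∎

**Lemma 4** *Let $X\sim N(\theta,I_p)$ with $p\ge8$. Let $\mathcal I$ be an interval of length at most $\lambda$ that depends only on $X/\|X\|$. Then $P(\|X\|^2\in\mathcal I)\le C(1+\lambda)/\sqrt p$, uniformly in $\theta$.*

**Proof.** The variable $\|X\|^2$ has mean $p+\|\theta\|^2$ and variance $2p+4\|\theta\|^2$. By Chebyshev's inequality, $P(\|X\|^2<p/2)\le8/p$.

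Given the direction, $\|X\|$ has a density $f(r)\propto r^{p-1}e^{-r^2/2+ar}$ for some $a$. If $r\ge\sqrt{p/2}$, then $(\log f)''\ge-9$ on $[r-1,r+1]$. Hence $f(r+t)+f(r-t)\ge2e^{-9/2}f(r)$ for $0\le t\le1$. Integrating over $t$ gives $f(r)\le e^{9/2}/2$. Finally, the values $r\ge\sqrt{p/2}$ with $r^2\in\mathcal I$ form an interval of length at most $\lambda/\sqrt{2p}$. ∎

**Lemma 5** *Let $g(\xi)=\xi^2/(1+\xi^2)$ and $s=1-g$. Let $P_0$ have density $g^3s/(\pi\gamma_3)$ on $(0,\infty)$. Let $P_1$ put mass $8/(\pi^2p^2)$ at $p\xi_0$ for each odd $p\ge1$, with $\xi_0$ chosen so that $E_1g=7/8$. Then $E_0\Phi(g)>E_1\Phi(g)$ for every strictly convex $C^1$ function $\Phi$ on $(0,1]$ with $E_0|\Phi(g)|<\infty$.*

**Proof.** We use the single-crossing criterion of Karlin and Novikoff (1963). As $\xi_0$ runs over $(0,\infty)$, $E_1g$ increases continuously from zero to one, so $\xi_0$ exists. Also $E_0g=\gamma_4/\gamma_3=7/8$. From
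$$\frac8{\pi^2}s(\xi_0)\le E_1s=\frac18\le s(\xi_0)$$
we get $2<\xi_0\le\sqrt7$.

For $0<t\le\xi_0$ we have $P_1(\xi\ge t)=1>P_0(\xi\ge t)$. For $(p-2)\xi_0<t\le p\xi_0$, with $p\ge3$ odd, telescoping gives
$$P_1(\xi\ge t)\le\frac4{\pi^2(p-1)}\le\frac6{\pi^2p}<\frac{0.61}p.$$
On the other hand, $g^3s=g^4/\xi^2$ and $g\ge36/37$ on $[p\xi_0,\infty)$, so
$$P_0(\xi\ge t)\ge\frac{32}{5\pi}\Big(\frac{36}{37}\Big)^4\frac1{p\sqrt7}>\frac{0.68}p.$$
Thus $P_0(g\ge t)-P_1(g\ge t)$ is negative below $t_0=g(\xi_0)$ and positive on $(t_0,1)$. Because the means agree,
$$(E_0-E_1)\Phi(g)=\int_0^1\{\Phi'(t)-\Phi'(t_0)\}\{P_0(g\ge t)-P_1(g\ge t)\}\,dt>0.\qquad∎$$
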